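# Convex Lipschitz Problems Nonlinear in the Probability Measure: the $n^{2/3}$ Law of Sample Complexity and Its Heavy-Tailed Form

Claude

*Autonomous unpublished manuscript*

**Abstract** Risk measures lead to objective functions $\mathsf E g(x,\xi,\mathsf E h(x,\xi))$, which depend nonlinearly on the probability measure. We determine the worst-case number of independent observations needed to find an $\varepsilon$-optimal solution, or to estimate the optimal value within $\varepsilon$. The decision ranges over the unit ball of $\mathbb R^n$, and the objective is convex under the true distribution. The sizes and Lipschitz constants of $g$ and $h$ have a bounded moment of order $\nu\in(1,2]$. These functions need not be smooth or convex, and the dimension of $h$ is unrestricted. For $\varepsilon$ below a constant, and up to factors depending only on $\nu$, the answer is
$$\min\{n^{\nu/(2\nu-1)},\,(n/\varepsilon^2)^{\nu/(3\nu-2)}\}\;\varepsilon^{-\nu/(\nu-1)}.$$
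For finite variance and $\varepsilon\le n^{-1/6}$ this is $n^{2/3}\varepsilon^{-2}$. Linear problems need no factor depending on $n$, whereas the empirical estimate needs the factor $n$. The optimal estimates are shown to exist; no claim is made about the cost of computing them.

**Keywords** Stochastic optimization, nonlinear dependence, risk measures, heavy tails, empirical estimates, minimax sample complexity

**JEL classification** C44

**AMS classification** 90C15, 62C20

## 1. Introduction

Let $\xi$ be an $s$-dimensional random vector with law $P$, and let $X\subset\mathbb R^n$ be convex and compact. In the classical problem
$$\min\{\mathsf E_P\, g_0(x,\xi)\mid x\in X\}\tag{1}$$
the objective is linear in $P$. Kaňková (2013) considered the wider class
$$\varphi(P)=\min_{x\in X}f_P(x),\qquad f_P(x)=\mathsf E_P\,g(x,\xi,y_P(x)),\qquad y_P(x)=\mathsf E_P\,h(x,\xi)\in\mathbb R^m .\tag{2}$$
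Two of her examples show how it arises.

(i) The mean absolute deviation of a portfolio (Konno and Yamazaki 1991) corresponds to $h=\langle x,z\rangle$ and $g=|\langle x,z\rangle-y|$.

(ii) The Markowitz objective can be written with $h=(z_1x_1,\dots,z_nx_n)$. Here $m$ grows with the number of assets.

When only a sample $\xi^1,\dots,\xi^N$ is available, it is customary to replace $P$ by the empirical measure $P_N$ and to solve
$$\varphi(P_N)=\min_{x\in X}f_{P_N}(x).\tag{3}$$
Kaňková concluded that nonlinear and linear problems have very similar convergence rates, also under heavy tails. Problem (3) was studied further by Ermoliev and Norkin (2013) and Dentcheva et al. (2017). These works concern one particular estimate, and mainly the dependence of its error on $N$. We ask whether nonlinearity increases the amount of data that *any* method needs.

Suppose that the objective is convex and that the Lipschitz constants have a moment of order $\nu\in(1,2]$. Throughout we put
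$$\beta=1-1/\nu\in(0,1/2].$$
Problem (1) on the unit ball can be solved with $O(\varepsilon^{-1/\beta})$ observations, whatever $n$ is (Nemirovski and Yudin 1983). For (2) with finite variance, dimension-free bounds are known if the outer function is smooth (Wang et al. 2017), or if all layers are convex and the outer one is monotone (Zhang and Lan 2020). For layers that are merely Lipschitz, the bounds of Liu et al. (2024) depend polynomially on $n$, and uniform convergence gives $O(n\varepsilon^{-1/\beta})$.

We settle the Lipschitz case, under Assumptions A.1–A.3 below and with $m$ unrestricted. On the unit ball, for $\varepsilon$ below a constant, the worst-case number of observations has the exact order $T(n,\varepsilon)\,\varepsilon^{-1/\beta}$, where
$$T(n,\varepsilon)=\min\{n^{1/(1+\beta)},\ (n/\varepsilon^2)^{1/(1+2\beta)}\}.\tag{4}$$
The first term governs the classical regime, in which $n$ is fixed and $N\to\infty$. In that regime the worst-case errors are as follows.

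| | finite variance | moment of order $\nu$ |
|---|---|---|
| problem (1), best estimate | $N^{-1/2}$ | $N^{-\beta}$ |
| problem (2), best estimate | $n^{1/3}N^{-1/2}$ | $n^{\beta/(1+\beta)}N^{-\beta}$ |
| empirical estimate (3) | $n^{1/2}N^{-1/2}$ | $n^{\beta}N^{-\beta}$ |

Several ingredients of the proofs have earlier sources.

- Passing to a Bayesian problem and counting information follows Bubeck et al. (2015), and the use of a noisy target follows Russo and Van Roy (2022).
- Displacing a random point slightly towards a comparator appears in Bubeck et al. (2017).
- Gibbs densities with decreasing temperature were used by Kalai and Vempala (2006).
- Lower bounds built on exponentially many almost orthogonal directions go back to Feldman (2016).

**Remark 1.** *Kaňková (2013, Proposition 2) bounds the change of the objective by the Wasserstein distances of the one-dimensional marginals. For $s\ge2$ this needs further assumptions, as is seen from $g=|z_1-z_2|$ and two laws with equal marginals. We do not use this bound, and we assume no continuity in $z$.*

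## 2. Definitions and auxiliary assertions

The symbol $|\cdot|$ denotes the Euclidean norm, $B$ the closed unit ball of $\mathbb R^n$, and $\|\cdot\|_p$ the $L_p$ norm of a random vector. The set $X$ is convex and compact, with $0\in X\subset B$. Positive constants $C,c$ depend only on $\nu$ and may change from line to line. For a signed measure $Q$ we write $Q\psi(x)=\int\psi(x,z)\,Q(dz)$. Differential entropy, relative entropy and mutual information are denoted by $H$, $\mathrm{KL}$ and $I$.

We use the following assumptions.

**A.1** The known functions $g$, $h$ and $L\ge0$ are measurable, and for all $x,x'\in X$ and all $y,y',z$,

- $|h(x,z)|\le L(z)$ and $|h(x,z)-h(x',z)|\le L(z)|x-x'|$;
- $|g(x,z,y)-g(x',z,y')|\le L(z)(|x-x'|+|y-y'|)$;
- $|g(x,z,y)|\le L(z)$ whenever $|y|\le1$.

**A.2** $\mathsf E_PL(\xi)^\nu\le1$.

**A.3** The function $f_P$ is convex on $X$.

Under A.1 and A.2, the map $y_P$ is 1-Lipschitz, $|y_P|\le1$, and $f_P$ is 2-Lipschitz. Assumption A.3 concerns the true law only, as does Assumption B.4 of Kaňková (2013). If $L$ grows linearly, then after rescaling A.2 covers Pareto and stable laws with tail parameter greater than $\nu$.

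**Definition 1.** *A law $P$ is admissible if it fulfils A.2 and A.3. The error of an estimate $\hat x\in X$ of the solution is $f_P(\hat x)-\varphi(P)$. The error of an estimate $\hat\varphi$ of the optimal value is $|\hat\varphi-\varphi(P)|$.*

We recall two standard inequalities. For independent identically distributed vectors in a Euclidean space, symmetrization gives
$$\mathsf E\Big|\frac1N\sum_{i=1}^N\zeta_i-\mathsf E\zeta_1\Big|\le CN^{-\beta}\|\zeta_1\|_\nu.\tag{5}$$
For a standard normal vector $\zeta$ independent of $u$,
$$I(u;u+\sigma\zeta)\le \mathsf E|u|^2/(2\sigma^2).\tag{6}$$

**Lemma 1.** (McCann 1997; Ambrosio et al. 2008, Proposition 9.3.9) *Let $X$ have nonempty interior and let $\omega$ be uniform on $X$. For a density $\rho$ on $X$ with finite entropy, let $S_\rho$ be the optimal quadratic transport map for which $S_\rho(\omega)$ has density $\rho$. For $\lambda\in[0,1]$, the vector $(1-\lambda)S_\rho(\omega)+\lambda S_{\rho'}(\omega)$ has a density with entropy at least $(1-\lambda)H(\rho)+\lambda H(\rho')$.*

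The next lemma is a version of the information bound of Russo and Zou (2016).

**Lemma 2.** *Let the density $\rho$ of $W$ be the product of $\exp(-|w-w_0|^2/2\sigma^2)$ and a log-concave function. Let $\Psi$ be a 1-Lipschitz function determined by a discrete random variable $\mathcal M$. Then $\Delta=\Psi(W)-\int\Psi\rho$ satisfies $\mathsf E\Delta^2\le4\sigma^2(I(W;\mathcal M)+1)$.*

**Proof.** For a fixed $\Psi$, concentration for strongly log-concave measures gives $\mathsf Ee^{r\Delta}\le e^{r^2\sigma^2/2}$ for all real $r$ (Ledoux 2001). Integrating over a centred normal $r$ with variance $1/(2\sigma^2)$ yields $\mathsf Ee^{\Delta^2/4\sigma^2}\le\sqrt2$. Now apply the Donsker–Varadhan inequality to the law of $(W,\mathcal M)$ and the product of its marginals. □

For $b$ observations we use the truncated empirical measure
$$\hat P_b=\frac1b\sum_{i=1}^b\mathbf 1\{L(\xi^i)\le b^{1/\nu}\}\,\delta_{\xi^i}.$$
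The following lemma adapts the second-moment argument of Feldman and Vondrák (2018).

**Lemma 3.** *Let $\xi^1,\dots,\xi^b$ be independent with a law $P$ fulfilling A.2. Let the vector function $\psi(\cdot,z)$ be bounded by $\lambda L(z)$ and $2L(z)$-Lipschitz. Let each $c_j$ be a symmetric function of $\xi^1,\dots,\xi^j$ with values in the domain of $\psi$, and put*
$$\gamma^2=\mathsf E|c_b-c_{b-1}|^2+\mathsf E|c_{b-1}-c_{b-2}|^2,$$
*the last term being omitted for $b=1$. Then*
$$\|(\hat P_b-P)\psi(c_b)\|_{4/3}\le Cb^{-\beta}(\lambda+\sqrt b\,\gamma),\qquad \|\hat P_bL\|_4\le C.$$

**Proof.** Put $M=b^{1/\nu}$ and $L'=L\mathbf 1\{L\le M\}$. Truncation changes $P\psi$ by at most $\lambda M^{1-\nu}=\lambda b^{-\beta}$. Let $\tilde\psi$ be the truncated function minus its expectation. It is bounded by $\lambda K$ and is $2K$-Lipschitz, where $K=L'+PL'$ and $PK^2\le4b^{1-2\beta}$.

Let $c^i$ and $c^{ij}$ be computed without $\xi^i$, respectively without $\xi^i,\xi^j$. Put $\zeta_i=\tilde\psi(c^i,\xi^i)$ and $\zeta_{ij}=\tilde\psi(c^{ij},\xi^i)$. Both have mean zero with respect to $\xi^i$, and $\zeta_{ij}$ does not depend on $\xi^j$. Hence, for $i\ne j$,
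$$\mathsf E\langle\zeta_i,\zeta_j\rangle=\mathsf E\langle\zeta_i-\zeta_{ij},\zeta_j-\zeta_{ji}\rangle\le4\gamma^2PK^2 .$$
Thus $\|b^{-1}\sum_i\zeta_i\|_2^2\le(\lambda^2/b+4\gamma^2)PK^2$.

Replacing each $c^i$ by $c_b$ changes this average by at most
$$2\Big(\frac1b\sum_iK(\xi^i)^2\Big)^{1/2}\Big(\frac1b\sum_i|c_b-c^i|^2\Big)^{1/2}.$$
Both $\sum_i(L'(\xi^i)/M)^2$ and $\hat P_bL$ are sums of independent $[0,1]$-valued variables with total mean at most 1, so their fourth moments are bounded. The first factor therefore has $L_4$ norm at most $Cb^{1/2-\beta}$. The second has $L_2$ norm at most $\gamma$. Hölder's inequality completes the proof. □

The lower bound rests on the following construction, proved in the Appendix.

**Lemma 4.** *Let $T\ge1$, $0<\lambda\le\tau\le1$ and $n\ge CT\tau/\lambda^2$. There is a set $V$ of $\lceil e^T\rceil$ unit vectors with pairwise scalar products at most $1/2$, together with convex $8\tau^{-1/2}$-Lipschitz functions $G_0$, $G_v$ and nonnegative functions $\chi_v$ on $\mathbb R^n$ $(v\in V)$, such that*

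(a) *$G_0\ge0=G_0(0)$ and $G_v(v)\le-3/8$;*

(b) *$|G_v-G_0|\le21(\lambda+\chi_v)$;*

(c) *$\chi_v(0)=0$, and $x\mapsto\sum_v\sigma_v\chi_v(x)v$ is 4-Lipschitz for every $\sigma\in\{-1,1\}^V$.*

## 3. Problem analysis

The exponent in (4) has an informal explanation. Write $N=T\varepsilon^{-1/\beta}$. Moving a random point a fraction $\lambda$ of the way to the solution gains $\lambda\varepsilon$. This gain exceeds the sampling error $N^{-\beta}$ when $\lambda\ge T^{-\beta}$. If the random point is spread over a level set, the displaced point carries information of order $n\lambda$, while the sample supplies information of order $T$. The resulting condition is $T^{1+\beta}\ge n$. The difficulty is that the level set has to be learned from the same sample.

In this section A.1 holds, $X$ has nonempty interior, and $\xi$ takes finitely many values. A random index $\theta$, also with finitely many values, selects a law $P_\theta$ fulfilling A.2. Given $\theta$, the observations are independent with this law. We write $f_\theta$ and $y_\theta$ for the functions in (2).

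A *history* $\mathcal H$ is a finitely valued function of finitely many observations and of independent randomization. The observations not yet used are $\xi^1,\xi^2,\dots$, and $\mathcal F_k=(\mathcal H,\xi^1,\dots,\xi^k)$. A *noise* is a random variable independent of $\theta$, the history and the observations.

A bar denotes the posterior mean given $\mathcal F_k$, for instance $\bar f(x)=\mathsf E[f_\theta(x)\mid\mathcal F_k]$. A random argument is substituted only after this mean has been taken.

**Proposition 1.** *Let $\lambda>0$. Suppose that*

(i) *$\omega$ is a noise, and $u$ is a function of $\theta$, $\omega$ and further noise, with $|u|\le\lambda$;*

(ii) *given $\mathcal H$, the vector $W$ has a log-concave density and is independent of $(\theta,\omega,u,\xi^1,\xi^2,\dots)$;*

(iii) *$c_k=c_k(\mathcal H,\omega;\xi^1,\dots,\xi^k)$ is symmetric in the observations, and $\sum_{k\ge1}\mathsf E|c_k-c_{k-1}|^2\le30$;*

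(iv) *$A=c_k+W$ and $Y=A+u$ lie in $X$, for all $k$ and all values of the observations.*

*Let $t\ge1+I(u;W+u\mid\mathcal H)$, and let $k$ be drawn independently and uniformly from $\{N+1,\dots,2N\}$. Then*
$$\mathsf E[\bar f(Y)-f_\theta(Y)]\le C\big(N^{-\beta}+\lambda(t/N)^\beta\big).\tag{7}$$

**Proof.** Since $\mathsf E[\bar f(A)-f_\theta(A)]=0$, the left side is at most $4\lambda$. We may therefore assume $t\le N$. Put $\eta=(t/N)^\beta$. All conditioning below includes $k$.

Let $\zeta$ be an independent standard normal vector, and set
$$\sigma=\lambda/\sqrt t,\qquad U=(\omega,\ W+u,\ u+\sigma\zeta).$$
The chain rule, data processing and (6) give
$$\sum_{j\ge0}I(U;\xi^{j+1}\mid\mathcal F_j)\le I(U;\theta\mid\mathcal H)\le I(u;W+u\mid\mathcal H)+I(u;u+\sigma\zeta\mid\mathcal H)\le2t.\tag{8}$$
Note that $Y$ is a function of $(\mathcal F_k,U)$. Define
$$\bar P=\mathsf E[P_\theta\mid\mathcal F_k],\qquad Q=\mathsf E[P_\theta\mid\mathcal F_k,U],$$
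$$g^*(x,z)=g(x,z,\bar y(x)),\qquad D(x)=\mathsf E\big[\,|y_\theta(x)-\bar y(x)|\ \big|\ \mathcal F_k\big].$$
We shall use the function $\Phi(r)=r\log r-r+1$, for which $\mathrm{KL}(p\|p')=\int\Phi(dp/dp')\,dp'$.

*Step 1. Reduction to two terms.* Apply Lemma 3 conditionally on $(\theta,\mathcal H,\omega,W,u)$. By (iii), the conditional quantity $\gamma^2$ has mean at most $60/N$. For $\psi=h$ and for $\psi(x,z)=g(x,z,y_\theta(x))$ we obtain
$$\|(\hat P_k-P_\theta)\psi(A)\|_{4/3}+\|(\hat P_k-P_\theta)\psi(Y)\|_{4/3}\le CN^{-\beta}.$$
In $L_p$, the error of a conditional mean is at most twice the error of any estimate based on the same information. Hence
$$\|y_\theta(A)-\bar y(A)\|_{4/3}+\mathsf E|y_\theta(Y)-Qh(Y)|\le CN^{-\beta}.\tag{9}$$
Replacing $g(x,z,y_\theta(x))$ by $g^*$ changes $(\hat P_k-P_\theta)\psi(A)$ by at most $(1+\hat P_kL)|y_\theta(A)-\bar y(A)|$. Hölder's inequality and the same property of conditional means give
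$$\mathsf E|(P_\theta-\bar P)\psi(A)|\le CN^{-\beta}\qquad\text{for }\psi\in\{h,g^*\}.\tag{10}$$
Finally, $|f_\theta-P_\theta g^*|\le|y_\theta-\bar y|$ everywhere. By (9), the left side of (7) is therefore at most
$$\mathsf ED(Y)+\sum_{\psi\in\{h,g^*\}}\mathsf E|(Q-\bar P)\psi(Y)|+CN^{-\beta}.\tag{11}$$

*Step 2. The term $\mathsf ED(Y)$.* We dominate the posterior law of $U$ by pieces known at earlier times, so that the later observations are fresh for each piece.

Choose the integer $J$ with $2^J\le N/t<2^{J+1}$. For $0\le j\le J$, let $b_j=2^j-1$ and let $p_j$ be the law of $U$ given $\mathcal F_{k-b_j}$. Averaging (8) over $k$ gives
$$\mathsf E\,\mathrm{KL}(p_j\|p_{j+1})\le2^j\cdot2t/N\le2^{j-J+1}\qquad(j<J).$$
Put $\delta_j=2^{(j-J)/4}$, $q_j=(p_j-(1+\delta_j)p_{j+1})_+$ for $j<J$, and $q_J=p_J$. The product $\prod_j(1+\delta_j)$ is bounded, so $p_0\le C\sum_jq_j$. For $0<\delta\le1$ we have $(r-1-\delta)_+\le C\Phi(r)/\delta$. The expected mass $m_j$ of $q_j$ therefore satisfies
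$$m_j\le C\,2^{3(j-J)/4}.$$

Fix $j$ and write $b=b_j$. Given $\mathcal F_{k-b}$, draw a copy $(\omega',W',u',\zeta')$ of $(\omega,W,u,\zeta)$, conditionally independent of everything else. Let $U',A',Y'$ be the corresponding vectors, formed with the actual observations. Using an extra noise, draw an event $\mathcal A$ with conditional probability $(dq_j/dp_j)(U')$. Then $\mathcal A$ has probability $m_j$, and
$$\mathsf E\int D(Y)\,dq_j=\mathsf E\,\mathbf 1_{\mathcal A}D(Y').$$

Estimate $y_\theta(Y')$ by
$$\hat y=\bar y(A')+\hat P_bh(Y')-\hat P_bh(A'),$$
where $\hat P_b$ uses the last $b$ of the $k$ observations and $\hat P_0=0$. Given $\mathcal F_k$, the primed variables and $\mathcal A$ are independent of $\theta$. Hence
$$\mathsf E\,\mathbf 1_{\mathcal A}D(Y')\le2\,\mathsf E\,\mathbf 1_{\mathcal A}|y_\theta(Y')-\hat y|.$$

The error of $\hat y$ has two parts. The first is $y_\theta(A')-\bar y(A')$. Since $(\theta,\mathcal F_k,A')$ has the law of $(\theta,\mathcal F_k,A)$, by (9) and Hölder's inequality it contributes at most $CN^{-\beta}m_j^{1/4}$.

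The second is $(\hat P_b-P_\theta)\psi(A')$, where $\psi(x,z)=h(x+u',z)-h(x,z)$ is bounded by $\lambda L$ and is $2L$-Lipschitz. For $b=0$ it contributes at most $\lambda m_0$. For $b\ge1$, apply Lemma 3 conditionally on $\theta$, $\mathcal F_{k-b}$, the primed variables and $\mathbf 1_{\mathcal A}$. Again $\mathsf E\gamma^2\le60/N$, so the contribution is at most
$$C\lambda b^{-\beta}m_j+Cb^{1/2-\beta}N^{-1/2}m_j^{1/2}.$$
Summing over $j$, and using $b\le N$ and $\beta\le1/2<3/4$, we obtain
$$\mathsf ED(Y)\le C\sum_{j=0}^J\big(\lambda2^{-j\beta}m_j+N^{-\beta}m_j^{1/4}\big)\le C(\lambda\eta+N^{-\beta}).\tag{12}$$

*Step 3. A random approximation of $Q-\bar P$.* The measures $Q$ and $\bar P$ are the laws of $\xi^{k+1}$ given $(\mathcal F_k,U)$ and given $\mathcal F_k$. By (8), $\kappa=\mathrm{KL}(Q\|\bar P)$ has mean at most $2t/N$. Put $\alpha=\int L\,d|Q-\bar P|$. Both measures fulfil A.2 and $1/\beta\ge2$, so Hölder's inequality gives
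$$\alpha\le2\Big(\sum_z\frac{(Q(z)-\bar P(z))^2}{Q(z)+\bar P(z)}\Big)^\beta\le2(2\kappa)^\beta,\qquad\text{and hence}\quad\|\alpha\|_2\le C\eta.$$

Let $M=(N/t)^{1/\nu}$ and $r(z)=\min\{1,L(z)/M\}$, so that $\bar Pr^2\le t/N$. Given $(\mathcal F_k,U)$, draw a list $\mathcal M$ of $N$ independent symbols, using fresh noise. A symbol equals $(z,\pm)$ with probability $\frac12r(z)(Q-\bar P)_\pm(z)$ and is void otherwise. Summing over the nonvoid symbols, put
$$\Sigma=\frac2N\sum\frac{\pm\delta_z}{r(z)},\qquad\Lambda=\frac2N\sum\frac{L(z)}{r(z)}.$$
For $\psi\in\{h,g^*\}$, the conditional means of $\Sigma\psi(x)$ and $\Lambda$ are $(Q-\bar P)\psi(x)$ and $\alpha$. The function $\Sigma\psi$ is bounded by $\Lambda$ and is $2\Lambda$-Lipschitz.

The conditional $\nu$-th moment of one summand $2L/r$ is at most $2(M^{\nu-1}\alpha+2)$. Its expectation is bounded, because $M^{\nu-1}=1/\eta$. By (5),
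$$\mathsf E|\Lambda-\alpha|+\mathsf E|(\Sigma-Q+\bar P)\psi(A^*)|\le CN^{-\beta}\tag{13}$$
for every $A^*\in X$ that is independent of $\mathcal M$ given $(\mathcal F_k,U)$.

The list carries little information about $U$. Compare the law of one symbol with the law giving probability $\frac14r(z)^2\bar P(z)$ to each of $(z,+)$ and $(z,-)$, and the rest to the void symbol. With $\ell=dQ/d\bar P-1$, the relative entropy is at most
$$\tfrac12\int r|\ell|\log(2|\ell|/r)\,d\bar P+\bar Pr^2\le C\kappa+t/N.$$
Here we used
$$r|\ell|\log(2|\ell|/r)\le\min\{2\ell^2,\ |\ell|(1+\log_+2|\ell|)\}\le C\Phi(1+\ell).$$
The comparison law does not depend on $U$. Therefore
$$I(U;\mathcal M\mid\mathcal F_k)\le Ct.\tag{14}$$

*Step 4. The remaining terms of (11).* Let $\mathcal G=(\mathcal F_k,\omega,W-\sigma\zeta)$, which is a function of $(\mathcal F_k,U)$. Given $\mathcal G$, the vector $W$ has a density as in Lemma 2. Draw $W^*$ from this density using fresh noise, and put $A^*=c_k+W^*$. Then $(\theta,\mathcal F_k,A^*)$ has the law of $(\theta,\mathcal F_k,A)$, and $Q=\mathsf E[P_\theta\mid\mathcal F_k,U,W^*]$. Jensen's inequality, (10) and (13) yield
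$$\mathsf E|\Sigma\psi(A^*)|\le CN^{-\beta}.$$

Apply Lemma 2 conditionally on $\mathcal G$ to $\Psi(w)=|\Sigma\psi(c_k+w)|/(2\Lambda)$, with $\Psi=0$ if $\Lambda=0$. The list depends on $W$ only through $U$, so $I(W;\mathcal M\mid\mathcal G)\le Ct$ by (14). The deviation $\Delta$ thus satisfies $\|\Delta\|_2\le C\sigma\sqrt t=C\lambda$, and also $|\Delta|\le1$. Consequently
$$\begin{aligned}
\mathsf E|(Q-\bar P)\psi(Y)|&\le\mathsf E|\Sigma\psi(Y)|\le\mathsf E|\Sigma\psi(A^*)|+2\mathsf E\Lambda\Delta+2\lambda\mathsf E\Lambda\\
&\le CN^{-\beta}+2\|\alpha\|_2\|\Delta\|_2+2\mathsf E|\Lambda-\alpha|+2\lambda\mathsf E\alpha\le C(N^{-\beta}+\lambda\eta).
\end{aligned}$$
Together with (11) and (12), this proves (7). □

We now use convexity. Fix $T\ge1$ and $\varepsilon_*\in(0,1]$, put $\lambda_0=T^{-\beta}$, and fix one of the following two cases:
$$\text{(I)}\quad n\lambda_0\le T;\qquad\qquad\text{(II)}\quad X=B\ \text{ and }\ n\lambda_0^2\le T\varepsilon_*^2.$$
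Let $e_\theta$ be convex 2-Lipschitz functions on $X$ with minimum 0. Assume that each $e_\theta-f_\theta$ differs from some constant by at most $\varepsilon_*\lambda_0/4$.

For a density $\mu$ on $X$ write $\mu e_\theta=\int e_\theta\,\mu$, and define
$$\pi_\theta^\varepsilon=\frac{\exp(-ne_\theta/\varepsilon)}{Z_\theta(\varepsilon)},\qquad K^\varepsilon_\theta(\mu)=\frac1n\mathrm{KL}(\mu\|\pi^\varepsilon_\theta)=\frac{\mu e_\theta}{\varepsilon}-\frac{H(\mu)}n+\frac{\log Z_\theta(\varepsilon)}n ,$$
where $Z_\theta(\varepsilon)$ makes $\pi^\varepsilon_\theta$ a density on $X$. Contracting $X$ by one half towards a minimizer shows that $Z_\theta(\varepsilon)\le Z_\theta(2\varepsilon)\le2^nZ_\theta(\varepsilon)$. Since $K_\theta^{2\varepsilon}\ge0$, it follows that
$$\mu e_\theta\le2\varepsilon(K_\theta^\varepsilon(\mu)+1),\qquad K_\theta^\varepsilon(\mu)\le K_\theta^{2\varepsilon}(\mu)+\frac{\mu e_\theta}{2\varepsilon}.\tag{15}$$

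**Definition 2.** *Let $\mu$ be a log-concave density on $X$ determined by $\mathcal H$, and let $\Xi$ be drawn from $\mu$ using fresh noise. The density is $\varepsilon$-good if*

(G1) *$\mathsf EK^\varepsilon_\theta(\mu)\le8$;*

(G2) *for every $r>0$, and every $X$-valued function $v$ of $\theta$ and an independent noise with $\mathsf Ee_\theta(v)\le2\varepsilon$,*
$$I(v;\Xi+rv\mid\mathcal H)\le43\,T(1+r/\lambda_0)^2 .$$

By (15), an $\varepsilon$-good density satisfies $\mathsf E\mu e_\theta\le18\varepsilon$.

**Proposition 2.** *The empty history has a 1-good density. If $\varepsilon_*\le\varepsilon\le1/2$ and $\mathcal H$ has a $2\varepsilon$-good density, then $CT\varepsilon^{-1/\beta}$ further observations give a history with an $\varepsilon$-good density.*

**Proof.** *Step 1. A finishing operation and the start.* In case (I), finishing a random point leaves it unchanged. In case (II), it replaces $\Xi$ by $(1-\varepsilon/4)\Xi+(\varepsilon/4)G$, where $G$ is an independent centred normal vector with covariance $\mathrm{Id}/(4n)$, conditioned to lie in $B$.

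Finishing preserves log-concavity (Prékopa 1973). It raises $e_\theta$ by at most $\varepsilon$ and lowers the entropy by at most $n\log(4/3)$.

The event on which $G$ is conditioned has probability at least $3/4$, and its indicator carries information at most $\log2$. Hence (6) gives $I(v;G+rv\mid\mathcal H)\le\frac43(2nr^2+\log2)$ for any history. For a finished point in case (II), the information in (G2) is thus at most $1+43nr^2/\varepsilon^2$. So (G2) holds automatically in that case.

For $\varepsilon=1$, finish a uniform point of $X$. Since $e_\theta\le4$ and $Z_\theta(1)\le\operatorname{vol}X$, we have $K^1_\theta\le5$. In case (I), $\Xi+rv\in(1+r)X$, so the information is at most $n\log(1+r)\le Tr/\lambda_0$. This proves the first assertion.

*Step 2. The new density.* Let $\mu$ be $2\varepsilon$-good, let $\Xi\sim\mu$, and put $a=1/36$. By (15),
$$a\,\mathsf E\mu e_\theta\le\varepsilon,\qquad \mathsf EK^\varepsilon_\theta(\mu)\le26.$$
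Define
$$d_\theta(x)=\int e_\theta((1-a)x+aw)\,\mu(w)\,dw,$$
$$\mathcal E_\theta(\rho)=\int(d_\theta(x)+\varepsilon|x|^2)\rho(x)\,dx-\frac\varepsilon nH(\rho)+\frac\varepsilon n\log Z_\theta(\varepsilon).$$
The function $d_\theta$ is convex, and $0\le d_\theta\le e_\theta+a\mu e_\theta$.

Let $\rho^+$ be the density of the finished point $(1-a)S+a\Xi$, where $S\sim\rho$ is drawn independently of $\Xi$. Then $H(\rho^+)\ge H(\rho)-n$, and so
$$\varepsilon K^\varepsilon_\theta(\rho^+)-2\varepsilon\ \le\ \mathcal E_\theta(\rho)\ \le\ \varepsilon K^\varepsilon_\theta(\rho)+a\mu e_\theta+\varepsilon.\tag{16}$$

The posterior mean of $\mathcal E_\theta$ given $\mathcal F_k$ is minimized by the log-concave density
$$\rho_k(x)\propto\exp\big(-n\bar d(x)/\varepsilon-n|x|^2\big),\qquad x\in X .$$
It is symmetric in the observations; on samples of probability zero we take it uniform. Put $S_k=S_{\rho_k}(\omega)$ as in Lemma 1. By that lemma and the term $\varepsilon|x|^2$, the functional is strongly convex along the segment from $S_k$ to $S_{k-1}$. Minimality of $\rho_k$ therefore gives
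$$\varepsilon\,\mathsf E|S_k-S_{k-1}|^2\le\mathsf E\mathcal E_\theta(\rho_{k-1})-\mathsf E\mathcal E_\theta(\rho_k).$$
By (16), $\mathsf E\mathcal E_\theta(\rho_0)\le\mathsf E\mathcal E_\theta(\mu)\le28\varepsilon$ and $\mathcal E_\theta\ge-2\varepsilon$. Hence
$$\sum_k\mathsf E|S_k-S_{k-1}|^2\le30.$$

Let $N=\lceil C_1T\varepsilon^{-1/\beta}\rceil$ and draw $k$ uniformly from $\{N+1,\dots,2N\}$. We show that the log-concave density $\rho_k^+$ is $\varepsilon$-good for $\mathcal H'=(k,\mathcal F_k)$.

*Step 3. A displacement inequality.* Let $v\in X$ be a function of $\theta$, $\omega$ and further noise, with $\mathsf Ee_\theta(v)\le2\varepsilon$. For $0<\lambda\le1$ put $x_\lambda=(1-\lambda)S_k+\lambda v$. Apply Proposition 1 with
$$c_k=(1-a)(1-\lambda)S_k,\qquad W=a\Xi,\qquad u=(1-a)\lambda v.$$
Condition (iv) holds because $0\in X$. By (G2) for $\mu$, we may take $t=CT(1+\lambda/\lambda_0)^2$. Since $2\beta\le1$, the right side of (7) is at most $C(T/N)^\beta\lambda_0(1+\lambda/\lambda_0)^2$. Passing from $f_\theta$ to $e_\theta$ costs at most $\varepsilon\lambda_0/2$. For a sufficiently large $C_1$, integrating out $\Xi$ gives
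$$\mathsf E[\bar d(x_\lambda)-d_\theta(x_\lambda)]\le\varepsilon\lambda_0(1+\lambda/\lambda_0)^2.\tag{17}$$

*Step 4. Proof of (G1).* Take $\lambda=\lambda_0$ and $v=S_{\pi^\varepsilon_\theta}(\omega)$, which is allowed by (15). Let $\rho'$ be the density of $x_\lambda$ given $\mathcal H'$, and $\rho'_\theta$ its density given $(\mathcal H',\theta)$. We use successively the minimality of $\rho_k$, concavity of entropy together with (17), and Lemma 1:
$$\mathsf E\mathcal E_\theta(\rho_k)\le\mathsf E\mathcal E_\theta(\rho')\le\mathsf E\mathcal E_\theta(\rho'_\theta)+4\varepsilon\lambda_0\le(1-\lambda_0)\mathsf E\mathcal E_\theta(\rho_k)+\lambda_0\mathsf E\mathcal E_\theta(\pi^\varepsilon_\theta)+4\varepsilon\lambda_0 .$$
By (16), $\mathsf E\mathcal E_\theta(\pi^\varepsilon_\theta)\le2\varepsilon$. Thus $\mathsf E\mathcal E_\theta(\rho_k)\le6\varepsilon$, and (16) gives $\mathsf EK_\theta^\varepsilon(\rho_k^+)\le8$.

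*Step 5. Proof of (G2) in case (I).* Let $v$ be as in (G2), with its noise independent of $\omega$. Put $r'=r/(1-a)\le2r$ and $\lambda=r'/(1+r')$. By data processing, it suffices to bound $\mathcal I=I(v;x_\lambda\mid\mathcal H')$.

The conditional entropy of $x_\lambda$ given $\mathcal H'$ equals $\mathsf EH(\rho_k)+n\log(1-\lambda)+\mathcal I$. By convexity and $\mathsf Ed_\theta(v)\le3\varepsilon$,
$$\mathsf E[d_\theta(x_\lambda)+\varepsilon|x_\lambda|^2]\le\mathsf E[d_\theta(S_k)+\varepsilon|S_k|^2]+4\lambda\varepsilon.$$
Compare the minimizer $\rho_k$ with the density of $x_\lambda$ given $\mathcal H'$, and use (17). We obtain
$$\frac{\mathcal I}{n}\le\log(1+r')+4\lambda+\lambda_0(1+\lambda/\lambda_0)^2\le7\lambda_0(1+r/\lambda_0)^2.$$
Since $n\lambda_0\le T$, this proves (G2). □

## 4. Main results

**Theorem 1.** *Let A.1 hold on a convex compact set $X$ with $0\in X\subset B$, and let $0<\varepsilon\le1$. If*
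$$N\ge C\,n^{1/(1+\beta)}\varepsilon^{-1/\beta},$$
*then there are estimates $\hat x$ and $\hat\varphi$, based on $N$ independent observations, whose expected errors are at most $\varepsilon$ for every admissible $P$. If $X=B$, it suffices that $N\ge C\,T(n,\varepsilon)\varepsilon^{-1/\beta}$.*

**Proof.** Passing to the linear span of $X$, we may assume that $X$ has nonempty interior. Choose a power of two $\varepsilon_*\in(\varepsilon/72,\varepsilon/36]$. Take $T=n^{1/(1+\beta)}$ for the first assertion and $T=T(n,\varepsilon_*)\le CT(n,\varepsilon)$ for the second. Then (I) or (II) holds.

We first make the sample space finite. Given $\delta>0$, choose $M$ with $M^{1-\nu}\le\delta$. By the Arzelà–Ascoli theorem, $\{L\le M\}$ splits into finitely many measurable cells on which $L$, $h$ and $g$ vary by at most $\delta$, uniformly in $x\in X$ and $|y|\le1$.

In each cell choose a point $z_0$. Replace the three functions on the cell by their values at $z_0$, multiplied by $\inf_{\text{cell}}L/L(z_0)$, with $0/0=0$. On $\{L>M\}$ replace them by zero. The new functions fulfil A.1, and $L$ has not increased. For every $P$ fulfilling A.2, the map $y_P$ changes by at most $3\delta$ and $f_P$ by at most $6\delta$. Take $6\delta\le\varepsilon_*\lambda_0/4$.

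Consider any prior on finitely many admissible laws. Let $e_\theta=f_{P_\theta}-\varphi(P_\theta)$ be formed from the original functions, and apply Section 3 to the new functions and the cell labels. Use Proposition 2 at the levels $1,1/2,\dots,\varepsilon_*$. The sample sizes form a geometric series with sum at most $CT\varepsilon^{-1/\beta}$. Take the barycentre of the final density and average it over the randomization. By convexity, this is a function of the labels with Bayes error at most $18\varepsilon_*\le\varepsilon/2$.

The $X$-valued functions of the labels form a finite-dimensional convex compact set. On this set the expected error under each admissible $P$ is convex and continuous. By the minimax theorem (Sion 1958), every finite family of admissible laws has a common estimate with expected error at most $\varepsilon/2$. By compactness, one estimate $\hat x$ serves all admissible laws.

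For the optimal value, take $b=\lceil C\varepsilon^{-1/\beta}\rceil$ further observations and put
$$\hat\varphi=\int g\big(\hat x,z,\hat P_bh(\hat x)\big)\,\hat P_b(dz).$$
Replacing $\hat P_bh(\hat x)$ by $y_P(\hat x)$ changes this by at most $\hat P_bL\cdot|(\hat P_b-P)h(\hat x)|$. Lemma 3 with $\gamma=0$ and Hölder's inequality give $\mathsf E|\hat\varphi-f_P(\hat x)|\le Cb^{-\beta}\le\varepsilon/2$. □

The next theorem shows that these sample sizes cannot be improved.

**Theorem 2.** *Let $n\ge1$, $0<\varepsilon\le c$ and $X=B$. There are functions fulfilling A.1, with $m=n$ and $g$ independent of $z$, with the following property. If*
$$N\le c\,T(n,\varepsilon)\,\varepsilon^{-1/\beta},$$
*then every estimate of the solution, and every estimate of the optimal value, has error at least $\varepsilon$ with probability at least $1/3$ under some admissible law.*

**Proof.** It suffices to obtain error $c\varepsilon$ for $\varepsilon\le1$ and then to rescale $\varepsilon$. Put
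$$T=c_1T(n,\varepsilon),\qquad\lambda=T^{-\beta},\qquad\tau=\max\{\lambda,\varepsilon^2\},\qquad q=\varepsilon^{1/\beta}/4 .$$
Suppose first that $T$ exceeds a sufficiently large constant $T_0$. We have
$$T\tau/\lambda^2=\max\{T^{1+\beta},\varepsilon^2T^{1+2\beta}\}\le c_1n,$$
so Lemma 4 applies when $c_1$ is small.

*The problem.* The sample space is the disjoint union of $\{0\}$, $V$ and $\{-1,1\}^V$, regarded as a finite subset of the real line. Set $h(x,0)=0$, $L(0)=1/2$, and
$$h(x,\sigma)=\frac{q^{-1/\nu}}{16}\sum_{u\in V}\sigma_u\chi_u(x)u,\qquad L(\sigma)=\frac{q^{-1/\nu}}4,$$
$$h(x,u)=\frac{(q/T)^{-1/\nu}}{16}\,u,\qquad L(u)=\frac{(q/T)^{-1/\nu}}4\qquad(u\in V).$$

Under $P_0$, the observation is a uniform sign vector with probability $q$, and is 0 otherwise. Under $P_v$, it is a uniform sign vector with $\sigma_v=1$ with probability $q$, the point $v$ with probability $q/T$, and 0 otherwise. All these laws fulfil A.2, and their inner expectations are
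$$y_0=0,\qquad y_v(x)=\frac{q^\beta}{16}\big(\lambda+\chi_v(x)\big)v .$$

For distinct $u,v\in V\cup\{0\}$ we have $|y_u-y_v|\ge(|y_u|+|y_v|)/2$. Since $q^\beta\ge\varepsilon/2$, Lemma 4(b) gives $\varepsilon|G_u-G_v|\le C_0|y_u-y_v|$ for an absolute constant $C_0$. Define
$$g(x,y)=c_2\min_{u\in V\cup\{0\}}\big\{\varepsilon G_u(x)+C_0|y-y_u(x)|\big\}.$$
The functions $\varepsilon G_u$ are 8-Lipschitz and uniformly bounded on $B$, and $L\ge1/4$. Thus A.1 holds for a small $c_2$. At $y=y_v(x)$ the minimum is attained at $u=v$, so
$$f_{P_v}=c_2\varepsilon G_v\qquad(v\in V\cup\{0\}).$$
All the laws are therefore admissible. Moreover, $\varphi(P_0)=0$ and $\varphi(P_v)\le-3c_2\varepsilon/8$ for $v\in V$.

*The optimal value.* Let $Nq\le T/9$. Let $P_v'$ be obtained from $P_v$ by moving the mass at $v$ to 0. The total variation distance between their $N$-fold products is at most $1/9$.

The likelihood ratios $\ell_v$ of $(P_v')^N$ with respect to $P_0^N$ satisfy
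$$\mathsf E_0\ell_u\ell_v=1\quad(u\ne v),\qquad\mathsf E_0\ell_v^2=(1+q)^N\le e^{T/9}.$$
The variance of their average is at most $(e^{T/9}-1)e^{-T}\le1/9$. Hence the uniform mixture of the $P_v^N$ is within $1/9+1/6<1/3$ of $P_0^N$ in total variation. Every test between these two laws errs with probability at least $1/3$ under one of them. An estimate with error below $3c_2\varepsilon/16$ decides correctly, which proves the assertion for the optimal value.

*The solution.* If the error of $\hat x$ under $P_v$ is below $c_2\varepsilon/8$, then $G_v(\hat x)\le-1/4$. For large $T_0$, Lemma 4(a),(b) then give $\chi_v(\hat x)\ge1/168$. Averaging Lemma 4(c) over the signs gives $\sum_v\chi_v(\hat x)^2\le16$. One point is therefore successful for at most $C$ indices $v$. By the Cauchy–Schwarz inequality, the probability of success, averaged over $v$, is at most
$$1/9+(Ce^{T/9}/|V|)^{1/2}\le2/3 .$$

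*The case $T<T_0$.* Take $h(x,z)=zx$, $g(x,y)=y_1/4$ and $L(z)=\max\{|z|,1/2\}$. Let $P_0=\delta_0$, and let $P_\pm$ put mass $q$ at $\pm q^{-1/\nu}/4$ and the rest at 0. The objectives are $0$ and $\pm q^\beta x_1/16$. If $Nq\le1/3$, all observations vanish with probability at least $2/3$. The pair $P_0,P_+$ gives the assertion for the value, and the pair $P_+,P_-$ gives it for the solution. □

**Corollary 1.** *Let $X=B$ and $\varepsilon\le c$. Consider the worst case over all $m$, $s$ and all functions fulfilling A.1. The least sample size that gives an error below $\varepsilon$ with probability at least $3/4$, for every admissible law, lies between $c\,T(n,\varepsilon)\varepsilon^{-1/\beta}$ and $C\,T(n,\varepsilon)\varepsilon^{-1/\beta}$. This holds both for the solution and for the optimal value. For $\nu=2$ the order is*
$$\min\{n^{2/3}\varepsilon^{-2},\ n^{1/2}\varepsilon^{-3}\}.$$

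**Proof.** Combine Theorems 1 and 2 with Markov's inequality. □

For comparison, we record the behaviour of the empirical estimates. The arguments here are standard.

**Theorem 3.** *Under A.1 and A.2, the solutions and the optimal value of (3) have errors at most $C(n/N)^\beta$ with probability at least $3/4$. For $X=B$ and $N\ge n\ge C$, there is a problem fulfilling A.1–A.3 for which both errors are at least $c(n/N)^\beta$ with probability at least $3/4$.*

**Proof.** Let $\psi$ be $h$ or $g(x,z,y_P(x))$, and truncate at $L\le M=(N/n)^{1/\nu}$. After symmetrization, the truncated sum has, given the sample, sub-Gaussian increments in norm. Dudley's entropy bound on $X\subset B$ (Ledoux and Talagrand 1991) gives
$$\mathsf E\sup_x|(P_N-P)\psi(x)|\le2M^{1-\nu}+C(nM^{2-\nu}/N)^{1/2}\le C(n/N)^\beta.$$
With the second choice of $\psi$, we have $|f_{P_N}-f_P|\le P_NL\cdot|(P_N-P)h|+|(P_N-P)\psi|$. Markov's inequality proves the first assertion.

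For the second, take a set $V$ of at least $2^{3c_1n}$ unit vectors at mutual distances at least 1, and put $q=c_1n/N$. Let the observation $\sigma$ be a uniform sign vector with probability $q$ and zero otherwise. Set $h=0$ and
$$g(x,\sigma)=\frac{q^\beta|x|}{16}+\frac{q^{-1/\nu}}2\sum_{v\in V}\sigma_v\Big(\frac12-|x-v|\Big)_+ .$$
Assumptions A.1–A.3 hold with $L=(1+q^{-1/\nu}\mathbf 1\{\sigma\ne0\})/2$, and $f_P=q^\beta|x|/16$.

With probability tending to 1 as $n\to\infty$, uniformly in $N\ge n$, the number of nonzero observations lies in $[c_1n/2,2c_1n]$ and some $v$ has sign $-1$ in all of them. Then $f_{P_N}(v)\le-q^\beta/16$, while $f_{P_N}(x)\ge0$ for $|x|\le1/2$. Both errors are at least $q^\beta/32$. □

## 5. Conclusion

For convex objectives with Lipschitz layers and a fixed number of decision variables, nonlinear dependence on the probability measure leaves the convergence rate $N^{-(1-1/\nu)}$ unchanged. This agrees with the conclusion of Kaňková (2013). In the worst case, however, it multiplies the sample size needed for high accuracy by a factor of order $n^{\nu/(2\nu-1)}$. The exponent is $2/3$ under finite variance and approaches 1 as $\nu\to1$. The empirical estimate needs the factor $n$, so it is not minimax optimal for any $\nu\in(1,2]$.

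The estimates of Theorem 1 are obtained from a minimax argument, and we do not know whether they can be computed efficiently. The lower bound uses $m=n$ and an outer function that is not required to be smooth or convex. The exact order for a fixed small $m$ remains open.

## Appendix

**Proof of Lemma 4.** Put $K=\lceil33\tau/\lambda^2\rceil$. We identify a set of vectors with the matrix having them as columns. Choose $\lceil e^T\rceil$ vectors with independent uniform entries $\pm n^{-1/2}$. Since $n\ge CKT$, the restricted isometry theorem (Baraniuk et al. 2008) and Hoeffding's inequality show that, with positive probability,
$$\tfrac12|w|^2\le|Vw|^2\le2|w|^2\ \text{ if }w\text{ has at most }2K\text{ nonzero entries},\qquad\langle u,v\rangle^2\le\frac1{4K}\ \ (u\ne v).\tag{18}$$
Fix such a set $V$.

*The basic function.* We use a dual form of the elastic net of Zou and Hastie (2005):
$$\Gamma(x)=\max_{|p|\le4/\sqrt\tau}\Big\{\langle p,x\rangle-\frac\tau2|p|^2-\frac12\sum_{v\in V}(|\langle p,v\rangle|-1)_+^2\Big\}.$$
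This function is convex and $4/\sqrt\tau$-Lipschitz, with $\Gamma(0)=0$ and $\Gamma(v)\le3/2$ for $v\in V$. By strong concavity, the maximizer $p=p(x)$ equals $\nabla\Gamma(x)$, the map $\tau p$ is 1-Lipschitz, and $\Gamma\ge\tau|p|^2/2$.

On the open convex set $\{\Gamma<8\}$ the constraint on $p$ is therefore inactive. There
$$x=\tau p+Vw,\qquad w_v=\operatorname{sign}\langle p,v\rangle\,(|\langle p,v\rangle|-1)_+,\qquad\Gamma=\frac\tau2|p|^2+\sum_v|w_v|+\frac12|w|^2.\tag{19}$$

By (18), the sum of $\langle p,v\rangle^2$ over at most $K$ vectors is at most $32/\tau$. Hence fewer than $K$ vectors satisfy $\tau|\langle p,v\rangle|\ge\lambda$. These include the active set $A=\{v:w_v\ne0\}$, and so $|A|\le32/\tau$.

The map $p\mapsto\tau p+Vw$ is a piecewise affine bijection. Along any segment in $\{\Gamma<8\}$, apart from finitely many points, the set $A$ is therefore locally constant and
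$$dp=(\tau\,\mathrm{Id}+V_AV_A^\top)^{-1}dx,\qquad dw_A=V_A^\top dp.\tag{20}$$
The singular values of $V_A$ lie in $[2^{-1/2},2^{1/2}]$. Consequently $w$ is $\sqrt2$-Lipschitz on $\{\Gamma<8\}$.

*The functions $\chi_v$.* On $\mathcal D=\{\Gamma\le5\}$ put
$$\chi_v=\big(|w_v|+\tau|\langle p,v\rangle|-\lambda\big)_+,$$
and extend to $\mathbb R^n$ by composing with the projection onto $\mathcal D$. If $\chi_v>0$ at a point of $\mathcal D$, then $\tau|\langle p,v\rangle|\ge\lambda$ there. Thus $\chi(x)-\chi(x')$ has at most $2K$ nonzero entries, and (18) gives $|\chi(x)-\chi(x')|\le2\sqrt2\,|x-x'|$. A second use of (18) proves (c).

*The functions $G_v$.* Define
$$\Gamma_v(x)=\inf_{r\in\mathbb R}\{\Gamma(x+rv)+r/2\}.$$
Fix $x\in\mathcal D$, and put $j(r)=\Gamma(x+rv)$ and $\alpha=j'(0)=\langle p(x),v\rangle$. As long as $j<8$, relation (20) gives $\tau\le1/j''\le3$.

If also $|j'|\le1$, then $v\notin A$. The squared projection of $v$ onto the span of $A$ is then at most $2|A|/(4K)\le\lambda/(2\tau)$. Hence $j''\ge(1-\lambda/2\tau)/\tau$, and so
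$$\tau\le1/j''\le\tau+\lambda\qquad\text{when }|j'|\le1.$$

Move $r$ from 0 until $j'=-1/2$. The function $j$ increases only while $j'\in[-1/2,0]$, and it does so by at most $3/8$ in total. The path thus stays in $\{\Gamma<8\}$ and reaches the minimizer in the definition of $\Gamma_v$. Taking $a=j'$ as the variable of integration, we get
$$\Gamma(x)-\Gamma_v(x)=\int_{-1/2}^{\alpha}\Big(a+\frac12\Big)\frac{da}{j''}.$$

The integral from $-1/2$ to 0 lies in $[\tau/8,(\tau+\lambda)/8]$; the point with $j'=0$ minimizes $j$, so the bounds on $j''$ apply up to it. In the integral from 0 to $\alpha$, the part with $|a|\le1$ has absolute value at most $3\tau|\alpha|$. The remaining part has length $|w_v|$, which is at most 5 by (19), and it contributes at most $20|w_v|$. Therefore
$$|\Gamma-\Gamma_v-\tau/8|\le\lambda+3\tau|\alpha|+20|w_v|\le21(\lambda+\chi_v)\qquad\text{on }\mathcal D.\tag{21}$$

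In particular, $\Gamma_v$ is finite. It is convex and $4/\sqrt\tau$-Lipschitz, and $\Gamma_v\le\Gamma$. Set
$$G_0=\max\{\Gamma,\ 2\Gamma-4\},\qquad G_v=\max\{\Gamma_v+\tau/8,\ 2\Gamma-4\}.$$
These functions are convex and $8/\sqrt\tau$-Lipschitz. Outside $\mathcal D$ they all equal $2\Gamma-4$, so (21) proves (b). Finally, $\Gamma_v(v)\le\Gamma(0)-1/2=-1/2$ and $2\Gamma(v)-4\le-1$, which proves (a). □
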